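# Network Training with Noisy Data via the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem and the error bound of Burger and Engl for networks trained with noisy data. Apart from linear algebra, the argument needs one orthogonality relation and two applications of the mean value theorem. It uses no collocation theory and no polynomial interpolation or reproduction.

The error bound is obtained with a better exponent, and for parameter domains of any dimension that satisfy a cone condition. An example shows that it can fail at a cusp.

**Keywords:** ill-posed problems, neural networks, regularization, scattered zeros.

**AMS Subject Classification:** 41A25, 41A30, 65J20.

## 1 Introduction

Let $\Omega\subset\mathbf R^d$ and $P\subset\mathbf R^p$ be bounded domains, and let $s\in\mathbf N_0$. We want to recover $f\in H^s(\Omega)$ by a network

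$$\sum_{j=1}^n a_j\,\phi(x,t_j) \tag{1.1}$$

with prescribed knots $t_j\in P$, given an observation $f^\delta$ such that

$$\|f-f^\delta\|_{L^2(\Omega)}\le\delta. \tag{1.2}$$

The density of the knots is measured by

$$\Delta_n=\sup_{t\in P}\ \min_{1\le j\le n}|t-t_j|.$$

Let $f_n^\delta$ be the trained network and $\sigma_n$ the smallest nonzero eigenvalue of the Gram matrix of its elements. The main result of Burger and Engl [1, Theorems 4.2 and 4.3] has two parts. First, $f_n^\delta\to f$ if $\Delta_n\to0$, $n\delta^2/\sigma_n\to0$, and $f$ is orthogonal to the null space of an associated integral operator. Second, if $\phi\in C^{2s+2m}$ and

$$f=\int_P\phi(\cdot,t)\,h(t)\,dt \tag{1.3}$$

with $h\in L^2(P)$, then

$$\|f-f_n^\delta\|_{H^s(\Omega)}\le c_1\Delta_n^{s+m}+c_2\frac{\sqrt n\,\delta}{\sqrt{\sigma_n}}. \tag{1.4}$$

The difficulty lies in the term $\Delta_n^{s+m}$. In [1] it is obtained for an interval $P$, by quoting a theorem on least-squares collocation.

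Section 2 fixes the setting, Section 3 treats exact data, and Section 4 proves both parts of the main result. None of the proofs depends on the works discussed next.

### 1.1 Least-squares Collocation

The theorem quoted in [1] is due to Nashed and Wahba [8] (cf. also [11]). It rests on reproducing kernel spaces and piecewise polynomial interpolation. Burger and Neubauer [2] used related ideas in several dimensions for suitably chosen knots. For a later treatment of semi-discrete ill-posed problems with scattered data, see [4].

We instead test the error against $\phi(\cdot,t)$, which gives a scalar function of $t$ that vanishes at the knots. This is the familiar duality argument of spline and kernel approximation (cf. [10]).

### 1.2 Functions with Scattered Zeros

It then remains to show that a function with $r$ bounded derivatives which vanishes at the knots is $\mathcal O(\Delta_n^r)$. This estimate is known (cf. [3, 6, 7]), but quoting it would only move the difficulty elsewhere.

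For $p=1$ it follows from Rolle's theorem. For general $p$, the standard proof first uses Markov's inequality to show that nearby knots form a norming set for polynomials, and then approximates the function locally by polynomials (cf. [7, 12]). Yomdin obtains related bounds from Remez-type inequalities [14], or by constructing curves through the zeros [15].

Our contribution is the proof of Lemma 3.2, which replaces these constructions by a short induction that is the same in every dimension. In several variables the derivatives need not inherit zeros from the function. It is enough, however, that each derivative drops somewhere in every small ball to half the maximum of all derivatives of its order. This weaker property does pass from one order to the next.

The ingredients are classical. The two uses of the mean value theorem are those behind Landau's inequality [5], and absorbing intermediate derivatives is a standard device. The closest idea we know is Pesenson's iteration of a low-order Poincaré inequality through powers of a self-adjoint operator (cf. [9]). Our argument needs no such operator, and hence no boundary conditions on $\partial P$.

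## 2 Network Approximation and Orthogonal Projection

All functions are real-valued. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H^s(\Omega)$; any equivalent Hilbert norm may be used. The class $C^q$ consists of the functions whose derivatives up to order $q$ are continuous and bounded. We assume $\phi\in C^{2s}(\Omega\times P)$ throughout and put $\phi_t=\phi(\cdot,t)$.

If $\phi\in C^{s+r}$, then $t\mapsto\phi_t\in H^s(\Omega)$ has bounded continuous derivatives up to order $r$. This follows from dominated convergence, applied to $\partial_x^\beta\partial_t^\alpha\phi$ with $|\beta|\le s$ and to the corresponding difference quotients in $t$.

Training with $L^2$-data is defined in [1, (2.2)–(2.4)] through a bounded continuous kernel $k$ that represents the inner product with $\phi_t$:

$$(\mathcal F_kg)(t):=\int_\Omega k(x,t)g(x)\,dx=\langle g,\phi_t\rangle,\qquad g\in H^s(\Omega). \tag{2.1}$$

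We work in the same setting. For $s=0$ one has $k=\phi$. For $s\ge1$, the kernel is the elliptic operator of the inner product applied to $\phi_t$, and (2.1) includes the requirement, implicit in [1], that no boundary terms arise. The kernel will be used only to bound the data error.

The knots may change with $n$ and need not be nested. We set

$$V_n=\operatorname{span}\{\phi_{t_1},\dots,\phi_{t_n}\},\qquad \Phi_n=\big(\langle\phi_{t_i},\phi_{t_j}\rangle\big)_{i,j=1}^n,$$

and exclude the trivial case $\Phi_n=0$. The network $f_n$ trained with exact data is the orthogonal projection of $f$ onto $V_n$. Its coefficients solve the normal equations $\Phi_na=y$, where $y_j=(\mathcal F_kf)(t_j)$. Noisy data replace $y_j$ by $y_j^\delta=\int_\Omega k(x,t_j)f^\delta(x)\,dx$. With the Moore–Penrose inverse $\Phi_n^\dagger$, the two networks are

$$f_n=\sum_{j}(\Phi_n^\dagger y)_j\,\phi_{t_j},\qquad f_n^\delta=\sum_{j}(\Phi_n^\dagger y^\delta)_j\,\phi_{t_j}. \tag{2.2}$$

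These are the least-squares collocation solutions of [1]. Indeed, the solutions of $(\mathcal F_kg)(t_j)=y_j$, $1\le j\le n$, form the set $f_n+V_n^\perp$, whose element of least norm is $f_n$. The same holds for $f_n^\delta$, since the density of $H^s(\Omega)$ in $L^2(\Omega)$ puts $y^\delta$ in the range of $\Phi_n$.

## 3 Convergence Results

Convergence for exact data requires only the continuity of $t\mapsto\phi_t$.

**Proposition 3.1.** *If $f\in\mathcal N(\mathcal F_k)^\perp$ and $\Delta_n\to0$, then $f_n\to f$ in $H^s(\Omega)$.*

*Proof.* By (2.1), $\mathcal N(\mathcal F_k)^\perp$ is the closed span of $\{\phi_t:t\in P\}$. Given $\varepsilon>0$, choose a finite sum $g=\sum_i a_i\phi_{\tau_i}$ with $\|f-g\|<\varepsilon$. Replacing each $\tau_i$ by a nearest knot gives $g_n\in V_n$ with $g_n\to g$. Hence $\|f-f_n\|\le\|f-g_n\|<\varepsilon$ once $\Delta_n$ is small enough. □

For rates we use the interior cone condition in the following form, where $|\cdot|_1$ is the $\ell^1$-norm.

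**(C)** *There are $R>0$ and $\kappa\ge1$ such that, for each $t\in P$ and $0<\rho\le R$, some closed Euclidean ball $B$ of radius $\rho$ satisfies*

$$[t,z]\subset P\quad\text{and}\quad|t-z|_1\le\kappa\rho\qquad\text{for all }z\in B.$$

Every bounded convex domain, and so every bounded interval, satisfies (C). To see this, fix a closed ball $B_0\subset P$ of radius $R$ and take

$$B=t+\frac\rho R(B_0-t),\qquad\kappa=\frac{\sqrt p\,\operatorname{diam}P}{R}.$$

The same construction works if each $t\in P$ is the vertex of a cone of fixed size contained in $P$, with $B_0$ chosen inside that cone. This covers bounded Lipschitz domains.

**Lemma 3.2.** *Let $P$ satisfy* (C), *let $r\in\mathbf N_0$, and let $(4\kappa)^r\Delta_n\le R$. Suppose that $u\in C^r(P)$ vanishes at the knots, and put $M_\ell=\max_{|\alpha|=\ell}\sup_P|\partial^\alpha u|$. Then*

$$M_0\le\gamma_r\,\Delta_n^r\,M_r,\qquad\gamma_r=(2\kappa)^r(4\kappa)^{r(r-1)/2}. \tag{3.1}$$

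*Proof.* Let $\rho_\ell=(4\kappa)^\ell\Delta_n$. We prove by induction that

$$M_\ell\le2\kappa\rho_\ell\,M_{\ell+1},\qquad 0\le\ell<r. \tag{3.2}$$

Applying these inequalities in succession gives (3.1).

Let $v$ be a derivative of $u$ of order $\ell$, let $t\in P$, and let $B$ be the ball of radius $\rho_\ell$ provided by (C). We claim that $|v(z)|\le M_\ell/2$ for some $z\in B$. If $\ell=0$, then $B$ has radius $\Delta_n$, so it contains a knot, where $v$ vanishes. If $\ell\ge1$, write $v=\partial_iw$ with $|w|\le M_{\ell-1}$. The mean value theorem for $w$ on the diameter of $B$ in the $i$-th direction, together with (3.2) for $\ell-1$, gives a point $z\in B$ with

$$|v(z)|\le\frac{2M_{\ell-1}}{2\rho_\ell}\le\frac{2\kappa\rho_{\ell-1}}{\rho_\ell}M_\ell=\frac{M_\ell}2.$$

This proves the claim. The mean value theorem for $v$ on $[t,z]$ now yields

$$|v(t)|\le\frac{M_\ell}2+\kappa\rho_\ell M_{\ell+1}.$$

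Taking the supremum over $t$ and $v$ and subtracting $M_\ell/2$, we obtain (3.2). □

**Proposition 3.3.** *Let $P$ satisfy* (C), *let $\phi\in C^{s+r}(\Omega\times P)$, and let* (1.3) *hold with $h\in L^1(P)$. Then*

$$\|f-f_n\|\le c\,\Delta_n^r, \tag{3.3}$$

*where $c$ is independent of $n$ and of the knots.*

*Proof.* Put $e=f-f_n$. If $(4\kappa)^r\Delta_n>R$, then (3.3) follows from $\|e\|\le\|f\|$.

Otherwise we apply Lemma 3.2 to $u(t)=\langle e,\phi_t\rangle$, which vanishes at the knots because $e\perp V_n$. By the Cauchy–Schwarz inequality, $M_r\le K_r\|e\|$ with $K_r=\max_{|\alpha|=r}\sup_t\|\partial_t^\alpha\phi_t\|$. The integral (1.3) converges absolutely in $H^s(\Omega)$, so

$$\|e\|^2=\langle e,f\rangle=\int_Pu(t)h(t)\,dt\le\|h\|_{L^1(P)}\,\gamma_r\Delta_n^r\,K_r\|e\|.$$

This gives (3.3). □

In a bounded domain the knots can be placed so that $\Delta_n=\mathcal O(n^{-1/p})$. We therefore also recover [1, Corollary 3.5 and Theorem 3.6], as the cases $r=s+m$ and $r=m$ of the following statement.

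**Corollary 3.4 (Optimized Knots).** *Under the assumptions of Proposition 3.3, the infimum of $\|f-f_n\|$ over all choices of $n$ knots is $\mathcal O(n^{-r/p})$.*

## 4 Stability

The treatment of the data error in [1, Proposition 4.1] is already elementary, and we follow it. Put $c_2=\sup_{t\in P}\|k(\cdot,t)\|_{L^2(\Omega)}$.

**Proposition 4.1.** *If* (1.2) *holds, then*

$$\|f_n-f_n^\delta\|\le c_2\frac{\sqrt n\,\delta}{\sqrt{\sigma_n}}. \tag{4.1}$$

*Proof.* By the Cauchy–Schwarz inequality, each entry of $\eta=y-y^\delta$ has modulus at most $c_2\delta$. Hence (2.2) gives

$$\|f_n-f_n^\delta\|^2=\eta^T\Phi_n^\dagger\Phi_n\Phi_n^\dagger\eta=\eta^T\Phi_n^\dagger\eta\le\frac{nc_2^2\delta^2}{\sigma_n}.\qquad\square$$

Both parts of the main result now follow.

**Theorem 4.2.** *Let $P$ be any bounded domain, $\phi\in C^{2s}(\Omega\times P)$ and $f\in\mathcal N(\mathcal F_k)^\perp$. Suppose that $n=n(\delta)$ satisfies $\Delta_n\to0$ and $n\delta^2/\sigma_n\to0$ as $\delta\to0$. Then $f^\delta_{n(\delta)}\to f$ in $H^s(\Omega)$.*

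*Proof.* We have $\|f-f_n^\delta\|\le\|f-f_n\|+\|f_n-f_n^\delta\|$. The two terms tend to zero by Propositions 3.1 and 4.1. □

**Theorem 4.3.** *Let $P$ be a bounded interval or, more generally, a bounded domain satisfying* (C). *Let $\phi\in C^{2s+2m}(\Omega\times P)$ with $2m\in\mathbf N_0$, and let* (1.3) *hold with $h\in L^2(P)$, or merely $h\in L^1(P)$. Then*

$$\|f-f_n^\delta\|\le c\,\Delta_n^{s+2m}+c_2\frac{\sqrt n\,\delta}{\sqrt{\sigma_n}}, \tag{4.2}$$

*with constants independent of $n$, $\delta$ and the knots. In particular,* (1.4) *holds.*

*Proof.* Add (3.3), with $r=s+2m$, to (4.1). Since $\Delta_n\le\operatorname{diam}P$, the bound (1.4) follows with $c_1=c\,(\operatorname{diam}P)^m$. □

If $H^s(\Omega)$ embeds continuously into $C(\overline\Omega)$, for instance if $2s>d$ and $\Omega$ is Lipschitz, both theorems carry over to the supremum norm. This is [1, Corollary 4.4].

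Two points concern the comparison with [1, Theorem 4.3]. Its left-hand side is printed as $\|f_n-f_n^\delta\|$, and in that form it follows from (4.1) for every $P$. The parameter choice derived from it shows that the total error (1.4) is meant. Also, its statement does not repeat the assumption $P\subset\mathbf R^1$ of the rate on which it relies. We have relaxed that assumption to (C), and the next example shows that (1.4) is false for arbitrary bounded domains.

**Example 4.4.** Let $\Omega=(0,1)$, $s=0$, $m=3$, $\delta=0$, and

$$P=\{(a,b):0<a<1,\ |b|<a^9\},\qquad\phi(x,(a,b))=b\,(x-a)_+^7.$$

Then $\phi\in C^6$. With $h(a,b)=\operatorname{sign}b$, formula (1.3) gives

$$f(x)=\int_0^x(x-a)^7a^{18}\,da=Cx^{26},\qquad C>0.$$

For small $\varepsilon>0$, choose knots with $\Delta_n\le\varepsilon^9$, and then move each knot $(a,b)$ with $a<\varepsilon$ to $(a,0)$. The new knots satisfy $\Delta_n\le2\varepsilon^9$. Each has $b=0$ or $a\ge\varepsilon$, so every function in $V_n$ vanishes on $(0,\varepsilon)$. Therefore

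$$\|f-f_n\|\ge\|f\|_{L^2(0,\varepsilon)}=\frac C{\sqrt{53}}\,\varepsilon^{53/2},\qquad\text{whereas}\qquad\Delta_n^{3}\le8\varepsilon^{27}.$$

Letting $\varepsilon\to0$ shows that (1.4) holds for no constant $c_1$.

## 5 Extensions

Basis functions such as Gaussians on a bounded domain produce boundary terms in (2.1) when $s\ge1$. Our proofs still apply if $\mathcal F_kg$ is replaced by $t\mapsto\langle g,\phi_t\rangle$ and the data are any numbers with $|y_j^\delta-\langle f,\phi_{t_j}\rangle|\le c_2\delta$, since nothing else about $k$ was used.

The proof of Lemma 3.2 needs only $|u|\le M_0/2$ at the knots. Under the remaining assumptions of the lemma, every $u\in C^r(P)$ therefore satisfies

$$\sup_P|u|\le\max\Big\{2\max_j|u(t_j)|,\ \gamma_r\Delta_n^rM_r\Big\}.$$

This is a sampling inequality in the supremum norm (cf. [13]). For polynomials of degree less than $r$, it reduces to a norming inequality of the kind from which the standard proof starts.

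The price of the shorter argument is the constant $\gamma_r$, which grows exponentially in $r^2$. This does not affect the results above, where $r$ is fixed. Polynomial methods remain preferable when $r$ is to increase with $n$, as for analytic basis functions.

## References

[1] M. Burger, H. W. Engl, *Training neural networks with noisy data as an ill-posed problem*, Adv. Comput. Math. **13** (2000), 335–354.

[2] M. Burger, A. Neubauer, *Error bounds for approximation with neural networks*, J. Approx. Theory **112** (2001), 235–250.

[3] J. Duchon, *Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines*, RAIRO Anal. Numér. **12** (1978), 325–334.

[4] J. Krebs, A. K. Louis, H. Wendland, *Sobolev error estimates and a priori parameter selection for semi-discrete Tikhonov regularization*, J. Inverse Ill-Posed Probl. **17** (2009), 845–869.

[5] E. Landau, *Einige Ungleichungen für zweimal differentiierbare Funktionen*, Proc. London Math. Soc. (2) **13** (1914), 43–49.

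[6] W. R. Madych, E. H. Potter, *An estimate for multivariate interpolation*, J. Approx. Theory **43** (1985), 132–139.

[7] F. J. Narcowich, J. D. Ward, H. Wendland, *Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting*, Math. Comp. **74** (2005), 743–763.

[8] M. Z. Nashed, G. Wahba, *Convergence rates of approximate least squares solutions of linear integral and operator equations of the first kind*, Math. Comp. **28** (1974), 69–80.

[9] I. Z. Pesenson, *Sampling by averages and average splines on Dirichlet spaces and on combinatorial graphs*, arXiv:1901.08726 (2019).

[10] R. Schaback, *Improved error bounds for scattered data interpolation by radial basis functions*, Math. Comp. **68** (1999), 201–216.

[11] G. Wahba, *Convergence rates of certain approximate solutions to Fredholm integral equations of the first kind*, J. Approx. Theory **7** (1973), 167–185.

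[12] H. Wendland, *Scattered Data Approximation* (Cambridge University Press, Cambridge, 2005).

[13] H. Wendland, C. Rieger, *Approximate interpolation with applications to selecting smoothing parameters*, Numer. Math. **101** (2005), 729–748.

[14] Y. Yomdin, *Smooth rigidity and Remez-type inequalities*, arXiv:2009.13994 (2020).

[15] Y. Yomdin, *Higher derivatives of functions vanishing on a given set*, arXiv:2108.02459 (2021).
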